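# Perception Errors on Replicated Traffic Networks: Nearly Tight Size Bounds for Logit Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condensed DAG (CoDAG) model of Chiu, Maheshwari, Su and Sastry replicates the arcs of a traffic network, attaches a perception error to each copy, and adopts logit flows. We ask how much replication is needed for errors on the copies to produce those flows, when travelers take the route that looks shortest and the law of the errors does not depend on the latencies. For large $L$ and $2/L\le\varepsilon\le1/4$, we give a series–parallel network with $O(L^2)$ arcs and routes of at most $L$ arcs on which matching the logit share of a single arc within $\varepsilon$, for all latencies, requires $\exp(\Omega(\sqrt{L/\varepsilon}))$ nodes. The errors may be arbitrarily correlated. Conversely, in the same range, every network with routes of at most $L$ arcs and a CoDAG of $S$ arcs has a replication of size $\exp(O(\sqrt{L/\varepsilon}\,\ln L\ln S))$ on which independent errors give each route at least $1-\varepsilon$ times its logit probability. This replication may contain a route several times. For CoDAGs, which contain each route once, we characterize when errors can reproduce the logit route probabilities exactly.

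## I. INTRODUCTION

Stochastic traffic assignment has a behavioral description and a computational one. In the first, travelers misjudge the latency of each arc and take the route that appears shortest [2]. In the second, flow splits at each node by a logit rule, which can be evaluated without listing routes [3]–[5]. The two agree when every route has its own independent Gumbel error [6]. It has long been observed that such independence is hard to reconcile with overlapping routes [2].

Chiu et al. [1] introduce a new degree of freedom. To exclude cycles, they expand the network into its tree of routes and merge nodes to obtain a smaller acyclic graph, the CoDAG. Copies of a road share its latency, but each copy carries its own error. On the tree, these errors can generate logit flows, since every route has an arc to itself. Merging leaves the logit flows unchanged, but it restricts what the errors can do. This suggests a question: *how far can the tree be condensed before no errors on its arcs explain the equilibrium, even approximately?*

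The closest work that we know concerns sampling by perturbed optimization. Papandreou and Yuille [8] use low-dimensional perturbations as an approximate Gibbs sampler. Hazan et al. [10] obtain exact samples from expected perturbed optima together with rejection. Hazan, Maji and Jaakkola [9] obtain approximate samples from a single optimization by replicating variables, but their objective averages over the replicas, so it is not the latency of one route. Perturbation and exponential weights are also compared in online learning [11], [12]. These works do not determine how large a graph must be for its perturbed shortest path to imitate logit choice. An obstruction on the original network would not settle this either, because replication adds error variables and the tree always succeeds.

Our contributions are as follows. Throughout, the error law is fixed while the latencies vary, and $L$ bounds the number of arcs on a route.

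1. For large $L$ and $2/L\le\varepsilon\le 1/4$, accuracy $\varepsilon$ can require $\exp(\Omega(\sqrt{L/\varepsilon}))$ nodes on a network of polynomial size that is its own CoDAG. Every fixed accuracy below $1/2$ can require $\exp(\Omega(\sqrt L))$ nodes.
2. In that range, the exponent $\sqrt{L/\varepsilon}$ is optimal up to a factor $O(\ln^2L)$ for networks with polynomial-size CoDAGs, provided routes may be duplicated.
3. Without duplication, a combinatorial condition decides whether the logit route probabilities can be reproduced exactly.

Section II fixes the model. Sections III–V present the three results, and Section VI concludes. Complete proofs are in the Appendix.

*Notation.* Routes are identified with their sets of arcs. A standard Gumbel variable has distribution function $\exp(-e^{-x})$. We use the classical Gumbel-max property [6], [10]: if the $\gamma_j$ are independent standard Gumbel variables and $Z=\sum_je^{v_j}$, then $\max_j(v_j+\gamma_j)-\ln Z$ is standard Gumbel and is independent of the maximizer, which equals $j$ with probability $e^{v_j}/Z$.

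## II. REPLICATED NETWORKS

### A. Setup

Let $G_O=(I_O,A_O)$ be a finite directed network with origin $o$ and destination $d$. Cycles and parallel arcs are allowed. A *route* is a simple $o$–$d$ path, and $R$ is the set of routes. We assume that every arc lies on a route. By rescaling, the demand and the logit parameter both equal 1. For a vector $c$ of arc costs, put

$$c(r)=\sum_{e\in r}c_e,\qquad p_r(c)=\frac{e^{-c(r)}}{\sum_{\rho\in R}e^{-c(\rho)}},\qquad p_e(c)=\sum_{r\ni e}p_r(c).$$

**Definition 1 (Replication).** A *replication* of $G_O$ is a finite acyclic graph $G=(I,A)$ with a unique source $o$, a unique sink $d$, and labels $[\cdot]:A\to A_O$, such that every $o$–$d$ path spells a route and every route is spelled by some path. It is a *CoDAG* if every route is spelled exactly once.

Each node $i$ of $G$ is a copy of a node $[i]$ of $G_O$. The definition of a CoDAG keeps the route-preservation property required in [1], without reference to a particular merging procedure.

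On a CoDAG, the logit rule of [1] selects an arc $a$ from $i$ to $j$ with probability $e^{-c_{[a]}}Z_j/Z_i$, where $Z_i$ sums $e^{-\text{cost}}$ over the $i$–$d$ paths. Along a route these probabilities multiply to $p_r(c)$. For strictly increasing latency functions $s_e$, the flows of the unique CoDAG equilibrium [1, Thm. 1] on the original arcs therefore solve $x_e=p_e(s(x))$, as in [16]. Every positive $c$ is an equilibrium cost vector: take $s_e(x)=c_e(1+x)/(1+p_e(c))$.

### B. Error Laws

An *error law* on $G$ is any distribution of a vector $\nu\in\mathbb R^A$ that does not depend on $c$. Let $\nu(r)$ be the least total error of a path spelling $r$. A route is *best* if it minimizes $c(r)+\nu(r)$. Travelers choose a best route, with ties broken in a fixed order. Let $q_r(c)$ be the probability of choosing $r$, and let $q_e(c)=\sum_{r\ni e}q_r(c)$.

**Definition 2 (Accuracy).** An error law is *$\varepsilon$-accurate on $e$* if $|q_e(c)-p_e(c)|\le\varepsilon$ for all $c\in(0,\infty)^{A_O}$. It is *$\varepsilon$-accurate* if this holds on every arc. It is *exact* if $q_r(c)=p_r(c)$ for all such $c$ and all $r$.

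Accuracy thus means that, whatever the latency functions, travelers who face the equilibrium latencies reproduce the equilibrium flows within $\varepsilon$.

**Remark 1.** If the law could depend on $c$, one could draw a route from $p(c)$ and make all other arcs look very slow. Logit flows also have a different foundation, in which errors are revealed only on arrival at a node [7]. Our results concern perceived shortest routes, as in equations (1)–(2) of [1]. They do not affect the theorems of [1], which start from the logit formula.

The next lemma lets us use free arcs and closed arcs.

**Lemma 1.** Let $c\in[0,\infty]^{A_O}$ give some route a finite cost.

1. Suppose the law is $\varepsilon$-accurate on $e$, and almost surely the best routes all contain $e$ or all avoid it. Then $|q_e(c)-p_e(c)|\le\varepsilon$.
2. If the law is exact, the best route is almost surely unique and has distribution $p(c)$.

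## III. LOWER BOUND

**Theorem 1.** There are absolute constants $\kappa>0$ and $L_0$ such that the following holds for $L\ge L_0$ and $2/L\le\varepsilon\le1/4$. Some series–parallel network, with at most $21L^2$ arcs and routes of at most $L$ arcs, has an arc $e_0$ such that every replication with an error law that is $\varepsilon$-accurate on $e_0$ satisfies

$$|I|\ge\exp\big(\kappa\sqrt{L/\varepsilon}\big).$$

Moreover, for each $\delta\in(0,1/2)$ and infinitely many $L$, there is such a network with $O_\delta(L^{3/2})$ arcs on which accuracy $1/2-\delta$ on $e_0$ requires $|I|\ge\exp(\Omega_\delta(\sqrt L))$.

The threshold $1/2$ cannot be raised, since a fair coin attains it on a single arc.

### A. The Network

Let $u\ge2$ be even. A *cell* is a pair of parallel arcs, a *chain* is $2u$ cells in series, and a *stage* is $M$ chains in parallel. The network $\mathcal N(u,M,n)$ consists of $n$ stages in series and a *bypass* arc $e_0$ from $o$ to $d$. It has $4uMn+1$ arcs, and every route other than the bypass has $2un$ arcs.

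A path through a chain is a point $(x,y)\in\{0,1\}^u\times\{0,1\}^u$. An *$(i,j)$-box* leaves the last $i$ coordinates of $x$ and the last $j$ coordinates of $y$ free, and fixes the others. Closing arcs restricts a chain to any desired box. We use two families:

- *Small boxes of shape $i$* are the $(i,u-i)$-boxes, for $0\le i\le u$.
- *Large boxes of shape $i$* are the $(i+1,u-i)$-boxes, for $0\le i\le u-1$.

### B. Small Replications Undercount Alternatives

A large box has twice as many paths as a small one, so logit choice gives it twice the weight. The following lemma shows that a small replication falls short of this factor.

**Lemma 2.** Let $f_j,g_j:\{0,1\}^u\to\mathbb R\cup\{\infty\}$ for $1\le j\le W$, and let $\tau\in\mathbb R$. Put

$$V(x,y)=\min_j\{f_j(x)+g_j(y)\},\qquad T=\{V<\tau\}.$$

Let $h_{\rm s}$ and $h_{\rm l}$ be the probabilities that a uniformly random small box and a uniformly random large box meet $T$. Then

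$$\tfrac12h_{\rm l}\le(1-1/u)\,h_{\rm s}+u^2W2^{-u/2}.$$

*Proof sketch.* Charge each box to its minimizer. A point that minimizes $k\ge1$ small boxes minimizes at most $k-1$ large ones. An exchange argument shows that few points have $k>u/2$. See Appendix B.

The deficit $1/u$ accumulates over the stages.

**Lemma 3.** If a replication of $\mathcal N(u,M,n)$ has an error law that is $\varepsilon$-accurate on the bypass, then

$$2\varepsilon\ge\tanh\frac{n}{4u}-\frac nM-Mnu^2\,|I|\,2^{-u/2}.\tag{1}$$

*Proof sketch.* We compare two random patterns of road closures. The second typically leaves about $e^{n/u}$ times as many routes open, so it draws logit travelers away from the bypass. Changing one chain at a time and applying Lemma 2 shows that it draws hardly any additional travelers under the error law. See Appendix B.

Splitting paths at an intermediate node is a standard device in monotone complexity; compare [13]. Changing one chain at a time is the usual hybrid argument.

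**Remark 2.** The decision to take the bypass is made at the origin. Theorem 1 therefore also holds if travelers redraw their errors at every later node.

## IV. A NEARLY MATCHING CONSTRUCTION

**Theorem 2.** Suppose every route of $G_O$ has at most $L$ arcs, and $G_O$ has a CoDAG with at most $S$ arcs, where $S\ge L$. For $2/L\le\varepsilon\le1/4$, there is a replication with

$$|A|\le\exp\big(O(\sqrt{L/\varepsilon}\,\ln L\,\ln S)\big)$$

and independent zero-mean arc errors such that $q_r(c)\ge(1-\varepsilon)p_r(c)$ for every route $r$ and every positive $c$. In particular, the law is $\varepsilon$-accurate. The implied constant is absolute, and the replication need not be a CoDAG.

For $S=21L^2$, Theorems 1 and 2 place the worst-case logarithm of the required size between $\Omega(\sqrt{L/\varepsilon})$ and $O(\sqrt{L/\varepsilon}\,\ln^2L)$.

### A. Recursive Gadgets

We list short pieces of routes explicitly and give each piece a Gumbel error. A sum of two Gumbel variables is not Gumbel, but the maximum of many independent sums is nearly so. We therefore join pieces in pairs and replicate after each join. This combines midpoint recursion [14] with the series–parallel iteration studied for polymers on hierarchical lattices [15].

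Let $k=2^h$ be the largest power of two not exceeding $\sqrt{\varepsilon L}$. Put $u=\lceil L/k\rceil$ and $t=\lceil Ck\varepsilon^{-1}\ln S\rceil$, where $C$ is a large absolute constant. Define polynomials and integers by $P_0=1$ and

$$Q_\ell(y)=\int_0^yP_{\ell-1}(x)P_{\ell-1}(y-x)\,dx,\qquad P_\ell(x)=\frac{Q_\ell(t+x)}{Q_\ell(t)},\qquad b_\ell=\Big\lfloor\frac{e^t}{Q_\ell(t)}\Big\rfloor.$$

Let $G_0$ be the given CoDAG. Fix a route length $n$ with $k\le n\le L$, and put $n_j=\lfloor jn/k\rfloor$. Take nodes $v,w$ of $G_0$, a level $0\le\ell\le h$, and a multiple $\alpha$ of $2^\ell$ with $0\le\alpha<k$. Let $\mathcal P$ be the set of $v$–$w$ paths with exactly $n_{\alpha+2^\ell}-n_\alpha$ arcs. If $\mathcal P$ is nonempty, its *gadget* is built as follows.

- **Level 0.** Place one copy of each path of $\mathcal P$ in parallel. The first arc of each copy has error $-\gamma$, with $\gamma$ standard Gumbel. The other arcs have error 0.
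- **Level $\ell\ge1$.** For each node $m$ that some path of $\mathcal P$ reaches after $n_{\alpha+2^{\ell-1}}-n_\alpha$ arcs, form $b_\ell$ *branches*. Each branch joins in series fresh copies of the level-$(\ell-1)$ gadgets for the two halves, from $v$ to $m$ and from $m$ to $w$. Place all branches in parallel, and add $t$ to the error of each arc leaving the source.

Each route length $n\ge k$ that occurs gives one level-$h$ gadget from $o$ to $d$. The routes with fewer than $k$ arcs, if any, form one more level-0 gadget. The graph $G$ consists of $t^3$ copies of each of these gadgets in parallel. All Gumbel variables are independent. The errors are centered at the end of the proof.

### B. Accuracy of the Gadgets

Fix $c$. For a gadget on $\mathcal P$, let $Z=\sum_{\rho\in\mathcal P}e^{-c(\rho)}$ and $\pi(\rho)=e^{-c(\rho)}/Z$. Its *winner* is the member of $\mathcal P$ with the copy of least perceived latency. Its *score* is

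$$X=-(\text{least perceived latency})-\ln Z.$$

Put $\sigma_\ell=(\ell+1)/t$ and $\Lambda=\ln S+4\ln t+3$. Define $\delta_0=\sigma_0\Lambda$ and $\delta_\ell=2\delta_{\ell-1}+\sigma_\ell\Lambda$.

**Lemma 4.** Every level-$\ell$ gadget satisfies

$$\mathbb P(X>x)\le e^{\delta_\ell-x}P_\ell(x)\qquad(x\ge0),\tag{2}$$

and, for each $\rho\in\mathcal P$,

$$\mathbb P(\rho\text{ wins},\,X\in dx)\ge\pi(\rho)\,e^{-\delta_\ell-x}P_\ell(x)\,dx\qquad(x\ge2\ln t).\tag{3}$$

*Proof sketch.* Series composition convolves the polynomial factors, and $b_\ell$ restores the normalization. The logarithm of $Q_\ell$ varies slowly, so unequal weights of the middle nodes cause little distortion. See Appendix C.

## V. EXACT CHARACTERIZATION

Call a node of $G_O$ a *cut node* if it lies on every route. The cut nodes $o=v_0,\dots,v_J=d$ divide each route into *sections*. Let $R_j$ be the set of sections from $v_{j-1}$ to $v_j$. Appendix D checks that $R=R_1\times\dots\times R_J$, and that every other node belongs to sections of just one index.

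Let $i$ be a node of a CoDAG such that $[i]$ is not a cut node and has index $j$. A *past* of $i$ is the part after $v_{j-1}$ of the label sequence of an $o$–$i$ path. A *future* of $i$ is the part before $v_j$ of the label sequence of an $i$–$d$ path.

**Definition 3 (Crossing).** Such a node is a *crossing* if it has at least two pasts and at least two futures.

**Theorem 3.** A CoDAG admits an exact error law if and only if it has no crossing. In that case $|A|\ge\sum_j|R_j|$.

For example, $n$ cells in series admit an exact law on their own $2n$ arcs. Once a bypass is added, every CoDAG with an exact law has more than $2^n$ arcs.

Necessity rests on two tail estimates. Fix a route $r$, and write

$$g(\rho)=\nu(\rho)-\nu(r),\qquad m_e=\min_{\rho\not\ni e}g(\rho).$$

**Lemma 5.** Under an exact law, the following hold as $t\to\infty$.

1. If $x$ is a section of $r$ with at least two arcs, then $\mathbb P(m_e>t\text{ for all }e\in x)=\Omega(e^{-t})$.
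2. If $r^*\in R$ and $e\in r\setminus r^*$, then $\mathbb P(m_e>t,\ g(r^*)>2t)=o(e^{-t})$.

At a crossing, one gap $g(r^*)$ is the sum of two others, which makes these estimates incompatible. See Appendix D.

## VI. CONCLUSION AND FUTURE WORK

A small CoDAG suffices to compute logit flows, but it need not suffice to explain them by perceived shortest routes. For networks with polynomial-size CoDAGs and $2/L\le\varepsilon\le1/4$, the worst-case size of an $\varepsilon$-accurate replication is exponential in $\sqrt{L/\varepsilon}$, up to logarithmic factors in the exponent. Two questions remain open: whether those factors are needed, and whether Theorem 2 can be achieved with every route appearing once.

## REFERENCES

[1] C.-Y. Chiu, C. Maheshwari, P.-Y. Su, S. Sastry, "Arc-based traffic assignment: Equilibrium characterization and learning," *IEEE CDC*, 2023. arXiv:2304.04705.

[2] C. Daganzo, Y. Sheffi, "On stochastic models of traffic assignment," *Transportation Science* 11, 1977.

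[3] R. Dial, "A probabilistic multipath traffic assignment model which obviates path enumeration," *Transportation Research* 5, 1971.

[4] T. Akamatsu, "Decomposition of path choice entropy in general transport networks," *Transportation Science* 31, 1997.

[5] J.-B. Baillon, R. Cominetti, "Markovian traffic equilibrium," *Mathematical Programming* 111, 2008.

[6] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, 1974.

[7] M. Fosgerau, E. Frejinger, A. Karlström, "A link based network route choice model with unrestricted choice set," *Transportation Research B* 56, 2013.

[8] G. Papandreou, A. Yuille, "Perturb-and-MAP random fields," *ICCV*, 2011.

[9] T. Hazan, S. Maji, T. Jaakkola, "On sampling from the Gibbs distribution with random maximum a-posteriori perturbations," *NIPS*, 2013. arXiv:1309.7598.

[10] T. Hazan, F. Orabona, A. Sarwate, S. Maji, T. Jaakkola, "High dimensional inference with random maximum a-posteriori perturbations," arXiv:1602.03571.

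[11] J. Abernethy, C. Lee, A. Sinha, A. Tewari, "Online linear optimization via smoothing," *COLT*, 2014.

[12] W. Koolen, M. Warmuth, J. Kivinen, "Hedging structured concepts," *COLT*, 2010.

[13] M. Jerrum, M. Snir, "Some exact complexity results for straight-line computations over semirings," *Journal of the ACM* 29, 1982.

[14] W. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences* 4, 1970.

[15] B. Derrida, R. Griffiths, "Directed polymers on disordered hierarchical lattices," *Europhysics Letters* 8, 1989.

[16] C. Fisk, "Some developments in equilibrium traffic assignment," *Transportation Research B* 14, 1980.

## APPENDIX

### A. Proof of Lemma 1

Take positive finite vectors $c^{(n)}\to c$. For each $\nu$ and all large $n$, the route chosen at $c^{(n)}$ is best at $c$. Dominated convergence gives part 1.

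For an exact law, Fatou's lemma gives $\mathbb P(r\text{ is the only best route})\le p_r(c)$. Add $\eta>0$ to the cost of every arc outside $r$. If $r$ was best, it becomes the only best route. Letting $\eta\to0$ gives $\mathbb P(r\text{ is best})\le p_r(c)$. Over all $r$, the left sides sum to at least 1 and the right sides sum to 1. Hence equality holds throughout, and ties have probability zero. ∎

### B. Proofs for Section III

*1) Proof of Lemma 2.* Order the points by $V$, breaking ties lexicographically. The first point of a box is its *leader*. A box meets $T$ exactly when its leader lies in $T$.

For $z\in T$, let $K(z)$ be the set of shapes whose small box through $z$ has leader $z$. Define $K'(z)$ in the same way for large boxes. There are $(u+1)2^u$ small boxes and $u2^{u-1}$ large boxes, so

$$h_{\rm s}=\sum_{z\in T}\frac{|K(z)|}{(u+1)2^u},\qquad \frac{h_{\rm l}}2=\sum_{z\in T}\frac{|K'(z)|}{u2^u}.\tag{4}$$

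The large box of shape $i$ through $z$ contains the small boxes of shapes $i$ and $i+1$ through $z$. Thus $i\in K'(z)$ implies $i,i+1\in K(z)$, and so $|K'(z)|\le\max\{|K(z)|-1,0\}$. If $|K(z)|\le u/2$, it follows that

$$\frac{|K'(z)|}{u}\le\Big(1-\frac1u\Big)\frac{|K(z)|}{u+1}.\tag{5}$$

Every other $z\in T$ has shapes $i<i'$ in $K(z)$ with $i'-i\ge u/2$. Fix such a pair. The $(i',u-i)$-boxes partition the points into at most $2^{u/2}$ parts. We claim that each part contains at most $W$ points $z\in T$ with $i,i'\in K(z)$.

Suppose $(x,y)$ and $(\tilde x,\tilde y)$ are two such points, and the same index $j$ attains $V$ at both. The point $(\tilde x,y)$ lies in the shape-$i'$ small box of the first and the shape-$i$ small box of the second. So it comes no earlier than either of them in the order. The same holds for $(x,\tilde y)$. On the other hand, using the index $j$,

$$V(\tilde x,y)+V(x,\tilde y)\le V(x,y)+V(\tilde x,\tilde y)<\infty.$$

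All four values are therefore equal. The lexicographic rule then gives $x\le\tilde x\le x$ and $y\le\tilde y\le y$, which proves the claim.

There are at most $u^2$ pairs $(i,i')$. Hence (5) fails for at most $u^2W2^{u/2}$ points. Each contributes at most $2^{-u}$ to the second sum in (4), and the lemma follows. ∎

*2) Proof of Lemma 3.* Give the bypass cost 0, each other open arc cost $\theta/(2un)$ with $\theta>0$, and each closed arc cost $\infty$. There are finitely many closure patterns. For all $\theta$ outside a countable set, the bypass therefore ties with the best other open route with probability zero in every pattern. Fix such a $\theta$.

Treat the chains independently of each other and of $\nu$, by one of two rules:

- **Rule I.** With probability $1-1/u$, restrict the chain to a uniform small box. Otherwise close it.
- **Rule II.** With probability $1/2$, restrict the chain to a uniform large box. Otherwise close it.

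Let $E$ be the event that some open route other than the bypass has error less than $\tau:=\nu(e_0)-\theta$. Up to a null set, this is the event that the bypass is rejected.

Fix one chain, and condition on $\nu$ and on the states of all other chains. If a route avoiding this chain witnesses $E$, the chain's rule is irrelevant. Otherwise, define two functions for each node $j\in I$, with value $\infty$ when there is no suitable path:

- $f_j(x)$ is the least error of an $o$–$j$ path that is open in the earlier stages and ends by spelling the first half $x$ of this chain.
- $g_j(y)$ is the least error of a $j$–$d$ path that begins by spelling the second half $y$ and is open in the later stages.

Any two such paths concatenate to an $o$–$d$ path of $G$. Conversely, every path that uses this chain and is open elsewhere splits in this way. So $E$ occurs exactly when the chain is open and its box meets the set $T$ of Lemma 2, with $W=|I|$.

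Switching this chain from Rule I to Rule II thus raises the probability of $E$ by at most $u^2|I|2^{-u/2}$. Switching all chains in turn gives

$$\mathbb P_{\rm II}(E)\le\mathbb P_{\rm I}(E)+Mnu^2|I|2^{-u/2}.\tag{6}$$

Write the number of open routes other than the bypass as $(M2^u)^nY$, and put $\lambda=e^{-\theta}(M2^u)^n$. The logit probability of rejecting the bypass is $\phi=\lambda Y/(1+\lambda Y)$. By Lemma 1, $|\mathbb P(E)-\mathbb E\phi|\le\varepsilon$ under either rule.

Under Rule I, $\mathbb EY=(1-1/u)^n\le e^{-n/u}$. Concavity gives

$$\mathbb E_{\rm I}\phi\le\frac{\lambda e^{-n/u}}{1+\lambda e^{-n/u}}.$$

Under Rule II, $Y$ is a product of $n$ independent copies of $2\,\mathrm{Bin}(M,1/2)/M$. Hence $\mathbb EY=1$ and $\mathbb EY^2=(1+1/M)^n\le e^{n/M}$. By Cauchy–Schwarz,

$$\mathbb E_{\rm II}\phi\ge\frac{\lambda(\mathbb EY)^2}{\mathbb E[Y(1+\lambda Y)]}\ge\frac{\lambda}{1+\lambda e^{n/M}}\ge\frac\lambda{1+\lambda}-\frac nM.$$

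Combine these bounds with (6), and let $\lambda\to e^{n/(2u)}$ through admissible values. This is possible because $e^{n/(2u)}<(M2^u)^n$. In the limit, $(\lambda-1)/(\lambda+1)=\tanh(n/(4u))$, and we obtain (1). ∎

*3) Proof of Theorem 1.* Let $u$ be the largest even integer not exceeding $\sqrt{L/(48\varepsilon)}$. Put $n=\lceil12\varepsilon u\rceil$ and $M=100u$. For large $L$ we have $u\ge\frac12\sqrt{L/(48\varepsilon)}$. Since $\varepsilon L\ge2$, this gives $12\varepsilon u\ge1$, and hence $n\le24\varepsilon u$. Routes have at most $2un\le L$ arcs, and the network has at most $200uL+1\le21L^2$ arcs.

By concavity, $\tanh(3\varepsilon)\ge4\varepsilon\tanh(3/4)\ge2.54\varepsilon$. Also $n/M\le0.24\varepsilon$ and $Mn\le2400\varepsilon u^2$. Inequality (1) now yields

$$|I|\ge\frac{2^{u/2}}{8000\,u^4},$$

which proves the first assertion.

For the second, choose an integer $\gamma$ with $\tanh(\gamma/4)-1/\gamma\ge1-\delta$. For any even $u$, put $n=\gamma u$ and $M=\gamma^2u$. Then $L=2\gamma u^2$, the network has $4\gamma^3u^3+1$ arcs, and (1) gives $|I|\ge\delta2^{u/2}/(\gamma^3u^4)$. ∎

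### C. Proofs for Section IV

*1) Parameters.* Since $k/\varepsilon\le\sqrt{L/\varepsilon}\le S$, we have $\ln t\le\ln(2C)+2\ln S$. Also

$$\delta_h=\frac\Lambda t\sum_{j=0}^h2^{h-j}(j+1)\le\frac{4k\Lambda}t.$$

For a sufficiently large absolute $C$, therefore,

$$t\ge10,\qquad t\ge4\ln t,\qquad\sigma_h\le\tfrac12,\qquad 5/t\le\delta_h\le\varepsilon/8.$$

The polynomials $P_\ell$ and $Q_\ell$ have nonnegative coefficients, and $P_\ell(0)=1$. Write

$$Q_\ell(y)=y\int_0^1P_{\ell-1}(\theta y)\,P_{\ell-1}((1-\theta)y)\,d\theta.$$

Induction then gives $(\ln Q_\ell)'(y)\le1/y+(\ell-1)/t$ and $(\ln P_\ell)'(x)\le\ell/t$. In particular,

$$(\ln Q_\ell)'(y)\le\sigma_\ell\quad(y\ge t/2),\qquad1\le P_\ell(x)\le e^{\sigma_\ell x}\quad(x\ge0).\tag{7}$$

Moreover, $t\le Q_\ell(t)\le te^{\ell-1}\le e^t/t$. Hence

$$b_\ell\le e^t,\qquad1-1/t\le b_\ell e^{-t}Q_\ell(t)\le1.\tag{8}$$

*2) Proof of Lemma 4.* Distinct paths of a gadget use distinct sets of Gumbel variables, so ties have probability zero. At level 0, the score is standard Gumbel and is independent of the winner, whose law is $\pi$. This gives (2). It also gives (3), since $\exp(-e^{-x})\ge e^{-1/t^2}\ge e^{-\delta_0}$ for $x\ge2\ln t$.

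Let $\ell\ge1$. Let $e^{-D_m}$ be the $\pi$-probability of the paths with middle node $m$, so that $\sum_me^{-D_m}=1$. The score $X$ is the maximum of the independent branch scores

$$X'+X''-t-D_m,$$

where $X'$ and $X''$ are the independent scores of the two halves of the branch.

*Upper bound.* Put $H(x)=e^{\delta_{\ell-1}-x}P_{\ell-1}(x)$. Then $H(0)\ge1$ and $0\le-H'\le H$ on $[0,\infty)$. Let $y\ge t$. Given $X'=x$, the probability that $X'+X''>y$ is at most $H(y-\bar x)$, where $\bar x$ is $x$ clipped to $[0,y]$. Integrating this bound gives

$$\begin{aligned}\mathbb P(X'+X''>y)&\le H(y)+\int_0^y\big(-H'(y-x)\big)\,\mathbb P(X'>x)\,dx\\&\le e^{2\delta_{\ell-1}-y}\big(P_{\ell-1}(y)+Q_\ell(y)\big)\\&\le e^{2\delta_{\ell-1}+\sigma_\ell-y}Q_\ell(y).\end{aligned}$$

The last step uses $P_{\ell-1}(y)\le Q_\ell'(y)\le\sigma_\ell Q_\ell(y)$. Take $y=x+t+D_m$ and sum over the branches. By (7) and (8),

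$$\mathbb P(X>x)\le e^{2\delta_{\ell-1}+\sigma_\ell-x}P_\ell(x)\sum_me^{-(1-\sigma_\ell)D_m}.$$

There are at most $S$ middle nodes, so Hölder's inequality bounds the sum by $S^{\sigma_\ell}$. This proves (2).

*Lower bound.* Put $x_0=2\ln t$ and let $x\ge x_0$. Suppose $\rho$ splits at $m$ into $\rho'$ and $\rho''$. With $\pi'$ and $\pi''$ the logit laws of the halves, $\pi(\rho)=\pi'(\rho')\pi''(\rho'')e^{-D_m}$.

Set $y=x+t+D_m$. By induction, the density with which a given branch through $m$ has winner $\rho$ and branch score $x$ is at least

$$\pi(\rho)\,e^{-2\delta_{\ell-1}-x-t}\int_{x_0}^{y-x_0}P_{\ell-1}(z)P_{\ell-1}(y-z)\,dz.$$

By monotonicity and (7), the integral is at least

$$Q_\ell(y-2x_0)\ge Q_\ell(x+t-2x_0)\ge e^{-2x_0\sigma_\ell}Q_\ell(t)P_\ell(x).$$

By (2) and (7), all other branches score below $x$ with probability at least $1-2e^{-x/2}\ge1-2/t$. Sum over the $b_\ell$ branches through $m$ and use (8). Since $(1-1/t)(1-2/t)\ge e^{-6/t}\ge e^{-3\sigma_\ell}$, the density in (3) is at least

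$$\pi(\rho)\,e^{-2\delta_{\ell-1}-\sigma_\ell(4\ln t+3)-x}P_\ell(x).$$

This proves (3). ∎

*3) Proof of Theorem 2.* The top-level gadgets partition $R$ into at most $L$ classes, so $G$ is a replication. Write $\delta=\delta_h$ and $B=t^3$. If a class has logit probability $e^{-D}$, call $X-D$ the *adjusted score* of a copy of its gadget. The traveler takes the winner of the copy with the largest adjusted score.

Let $2\ln t\le x\le4\ln t$, and take one copy from each class. By (2), (7) and Hölder's inequality, the probability that one of these copies has adjusted score above $x$ is at most

$$e^{\delta}L^{\sigma_h}e^{-(1-\sigma_h)x}\le e^{2\delta-x}.$$

By (3), a given copy from the class of $r$ has winner $r$ and adjusted score $x$ with density at least $p_re^{-\delta-x}$. Independence gives

$$\begin{aligned}\frac{q_r}{p_r}&\ge\int_{2\ln t}^{4\ln t}Be^{-\delta-x}\big(1-e^{2\delta-x}\big)^B\,dx\\&=e^{-3\delta}\frac B{B+1}\Big[\big(1-e^{2\delta}t^{-4}\big)^{B+1}-\big(1-e^{2\delta}t^{-2}\big)^{B+1}\Big].\end{aligned}$$

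The first term in the bracket is at least $1-3/t$, and the second is at most $e^{-t}\le1/t$. Hence $q_r/p_r\ge1-3\delta-5/t\ge1-\varepsilon/2$.

To center the errors, put $\eta=\varepsilon/(2|A|)$. Independently on each arc $a$, subtract $\mathbb E[\nu_a]/\eta$ with probability $\eta$. The new errors are independent and have mean zero. With probability at least $1-\varepsilon/2$, no subtraction occurs. So $q_r\ge(1-\varepsilon)p_r$ for all $r$. The total variation distance between $q$ and $p$ is then at most $\varepsilon$, which gives $\varepsilon$-accuracy.

Finally, a level-0 gadget has at most $uS^u$ arcs. This includes the gadget for short routes, since $k\le u$. Each level multiplies the size by at most $2Se^t$, so

$$|A|\le Lt^3\,uS^u\,(2Se^t)^h.$$

Substituting $u=O(\sqrt{L/\varepsilon})$, $t=O(\sqrt{L/\varepsilon}\,\ln S)$ and $h=O(\ln L)$ completes the proof. ∎

### D. Proofs for Section V

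*1) Sections.* Every $o$–$d$ walk contains a route, so it visits every cut node. If two routes visited two cut nodes in opposite orders, a prefix of one and a suffix of the other would form a walk missing a cut node. So the order is fixed.

Suppose a node $w\ne v_j$ lay in section $j$ of one route and in a later section of another. Switching routes at $w$ would give a walk missing $v_j$. Thus sections of different indices meet only at their common cut nodes, and they combine freely into routes.

*2) Proof of Lemma 5.* We use part 2 of Lemma 1 throughout.

*Part 1.* A *detour* is a route $r'$ obtained by replacing a subpath of $r$ with a different path that has the same ends and no interior node on $r$. The only routes inside $r\cup r'$ are $r$ and $r'$. Close all other arcs, put cost $t$ on one arc of $r\setminus r'$, and put cost 0 on the remaining open arcs. This gives

$$\mathbb P(g(r')>t)=\frac1{1+e^t}.\tag{9}$$

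We claim that for each $e\in r\setminus r'$ and $\eta>0$ there is a constant $C$ such that, for large $t$,

$$\mathbb P\big(g(r')>t,\ m_e\le t-C\big)\le\eta e^{-t}.\tag{10}$$

Choose $\Lambda>0$ with $|R|e^{-\Lambda}\le\eta$. Give cost 0 to the arcs of $r'$ and cost $\Lambda$ to all other arcs. Then raise the cost of $e$ until $c(r)=t$. Every route other than $r'$ costs at least $\Lambda$, so $p_r\ge(1-\eta)e^{-t}$. Routes avoiding $e$ cost at most $L\Lambda$. When $r$ is the unique best route, we therefore have $g(r')>t$ and $m_e>t-L\Lambda$. Comparison with (9) proves (10) with $C=L\Lambda$.

Let $e_1,\dots,e_n$ be the arcs of $x$ in order. For $l<n$, the node between $e_l$ and $e_{l+1}$ is not a cut node, so some route avoids it. Between two consecutive visits to $r$, that route passes from before this node to after it. This yields a detour $r_l'$ avoiding both $e_l$ and $e_{l+1}$.

Start from the event $g(r_1')>t$. By (10), outside an event of probability $2\eta e^{-t}$, both $m_{e_1}$ and $m_{e_2}$ exceed $t-C$ for some constant $C$. If $n>2$, then $g(r_2')\ge m_{e_2}>t-C$. Apply (10) to $r_2'$ and $e_3$ at level $t-C$, with $\eta e^{-C}$ in place of $\eta$, and continue in this way. For some constant $C^*$, all the $m_{e_l}$ exceed $t-C^*$ with probability at least $(1+e^t)^{-1}-n\eta e^{-t}$. Taking $\eta=1/(4n)$ proves part 1.

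*Part 2.* Let $k(\rho)=|\rho\setminus r^*|$, which vanishes only for $\rho=r^*$. Fix $\Lambda>0$, and define $\theta_L=0$ and $\theta_{k-1}=(L+1)(\theta_k+\Lambda)$.

Suppose $m_e>t$ and $g(r^*)>2t$. Let $k$ be the least integer for which some route $\rho\ni e$ has $k(\rho)=k$ and $g(\rho)\le\theta_k$. Such a $k$ exists because $g(r)=0$, and $1\le k\le L$.

Put $\tau=\theta_k+\Lambda$. Let $c^{(k)}$ charge 0 on the arcs of $r^*$ and $\tau$ on all other arcs, with a surcharge of $t+\Lambda-k\tau$ on $e$. The surcharge is positive for large $t$. For such $t$, we compare the values of $c^{(k)}+g$:

- For $\rho$, the value is at most $t+\Lambda+\theta_k=t+\tau$.
- For $r^*$, it exceeds $2t$, which is at least $t+\tau$ when $t$ is large.
- For any other route avoiding $e$, it exceeds $\tau+t$.
- For a route $\rho'\ni e$ with $k(\rho')<k$, minimality of $k$ gives $g(\rho')>\theta_{k-1}$. The value then exceeds $t-L\tau+\theta_{k-1}=t+\tau$.

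So the best route at $c^{(k)}$ contains $e$ and has at least $k$ arcs outside $r^*$. Its cost is at least $t+\Lambda$, while $r^*$ costs 0. For each fixed $k$, exactness bounds the probability of such a best route by $|R|e^{-t-\Lambda}$. Summing over $k$ gives $L|R|e^{-t-\Lambda}$ for large $t$. Since $\Lambda$ is arbitrary, part 2 follows. ∎

*3) Proof of Theorem 3.* Suppose the law is exact and $i$ is a crossing of index $j$. Choose $o$–$i$ paths $\alpha,\alpha'$ with different pasts, and $i$–$d$ paths $\omega,\omega'$ with different futures. Let $r,r_1,r_2,r^*$ be the routes spelled by $\alpha\omega$, $\alpha'\omega$, $\alpha\omega'$ and $\alpha'\omega'$. Each route has just one copy, so

$$g(r^*)=g(r_1)+g(r_2).$$

The $j$th section $x$ of $r$ has the interior node $[i]$, so it has at least two arcs. Each of $r_1,r_2,r^*$ has a different $j$th section, so each avoids an arc of $x$. On the event in part 1 of Lemma 5, we thus have $g(r^*)>2t$. This contradicts part 2, applied to any $e\in x\setminus r^*$.

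Conversely, suppose there is no crossing. Mark an arc of $G$ whose label has section index $j$ if both of the following hold:

- Its tail is a copy of $v_{j-1}$ or has exactly one past.
- Its head is a copy of $v_j$ or has at least two pasts.

The number of pasts does not decrease along a section, so every $o$–$d$ path has exactly one marked arc in each section. The head of a marked arc is a copy of $v_j$ or has a unique future. Hence all paths through a marked arc $a$ spell the same section $x(a)\in R_j$. Every section arises in this way, which gives $|A|\ge\sum_j|R_j|$.

Take independent standard Gumbel variables $\gamma_x$, one for each section, and subtract their mean. Set $\nu_a=-\gamma_{x(a)}$ on marked arcs and $\nu_a=0$ elsewhere. A route with sections $x_1,\dots,x_J$ then has perceived latency $\sum_j(c(x_j)-\gamma_{x_j})$. By the Gumbel-max property, the best sections are independent and have logit probabilities. Their product is $p_r(c)$, so the law is exact. ∎
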